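# Finding an Unknown Cut in Polynomial Time with Nearly the Information-Theoretic Number of Vertex Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertex queries are needed to recover a hidden cut of an $n$-vertex graph, given a hint-set $S$ that meets every component left by the cut. Suppose the cut has $k$ edges, and $N$ cuts of exactly that size fit the hints. Then $\log_2N$ further queries are necessary on average. We give a randomized polynomial-time algorithm that is never wrong, is not told $k$, and makes $|S|+\log_2N+O(k\log\log n)$ queries in expectation, for every graph and every hint-set. The bound of Afshani et al. is asymptotically optimal on trees, but on other graphs it can exceed the optimum by $\Omega(k\log n)$, and so can the later bound for the $S^2$ algorithm. We also show that an additive term $\Omega(k)$ is unavoidable, and that the optimum which our algorithm approaches is NP-hard to estimate.

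## 1 Introduction

Let the vertices of a known graph $G$ carry hidden labels $+$ and $-$, and suppose that we may ask for one label at a time. We want to determine all labels with few queries. This is a basic model of active learning, in which $G$ records similarities between data items and labels are costly. Since a small island of one label can hide anywhere, the learner also receives a *hint-set* $S$ containing a vertex of every monochromatic component.

Afshani et al. [1] introduced this problem. Let $k$ be the number of cut-edges, $k'$ the number of their endpoints, and $\gamma(r)$ the least size of a set within distance $r$ of every vertex. Their main theorem finds the cut, when $k'$ is known, with
$$|S|+\min_r\{\gamma(r)+k'\log r\}+O(k')\tag{1}$$
queries. They proved a matching lower bound for trees and asked about other classes of graphs. Dasarathy, Nowak and Zhu [2] gave the $S^2$ algorithm, whose bound charges about $\log\rho$ queries to most endpoints when the cut-edges are clustered at scale $\rho$. They too raised the question of optimality on a fixed graph. Generalized binary search [3] approaches the counting bound under additional hypotheses, but it works through a list of all candidates, which here can be exponentially long. Another line of work [4, 5] chooses all queries in advance and bounds the number of prediction errors.

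We replace the middle term of (1) by the information-theoretic lower bound of the instance itself, with coefficient one. Our algorithm runs in polynomial time and makes
$$|S|+\log N+O\big(k'\log\log n+k'\log(2k/k')\big)\tag{2}$$
queries in expectation, where $N$ is at most the number of cuts with exactly $k$ edges that fit the hints. Thus, on every graph, it is within an additive $O(k\log\log n)$ of the best worst-case cost, even that of an algorithm which knows $k$ and has unlimited time. We know of no published polynomial-time algorithm with a general additive guarantee of $o(k\log n)$.

Several ingredients are borrowed. Weighted binary search is due to Gilbert and Moore [6], and Fredman [7] drove it by conditional counts in order to sort. The spanning trees come from Räcke's method [8], as presented by Andersen and Feige [9]. Low-congestion routing and random spanning trees have been used for online label prediction [10, 11]. Our decomposition is a variant of top trees [12], and exchanging pieces that behave alike on their boundary is familiar from protrusion replacement [13]. Our main step is to show that it suffices to count inside regions holding $O(\log n/\log\log n)$ endpoints of cut-edges, and that the search need not know which regions these are.

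Section 2 states the problem and the lower bound. Section 3 develops the algorithm, starting with paths. Section 4 examines the additive term and compares (2) with the earlier bounds.

## 2 Preliminaries

Logarithms are binary, and $G=(V,E)$ is a simple graph with $n\ge4$ vertices. A *labeling* is a map $l:V\to\{+,-\}$. Its *cut-edges* are the edges whose ends have different labels, and its *boundary vertices* are the ends of these edges. Its *components* are those of the graph with the cut-edges deleted. A *hint-set* is a set of vertices meeting every component. For the hidden labeling, $k$ and $k'$ denote the numbers of cut-edges and boundary vertices, so $k'\le2k$.

**Definition 1 (Problem B of [1]).** *The input is $G$ and a hint-set $S$ of a hidden labeling $l$. The task is to determine $l$ by querying vertices.*

**Definition 2.** *A* rival *of $l$ is a labeling that agrees with $l$ on $S$, has $S$ as a hint-set, has exactly $k$ cut-edges, and has as many boundary vertices outside $S$ as $l$ has. We write $N$ for the number of rivals, including $l$.*

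### 2.1 The Counting Bound

A randomized algorithm is *exact* if its output is always correct.

**Lemma 1.** *Let $\mathcal H$ be a family of labelings that agree on $S$. On a uniformly random member of $\mathcal H$, any algorithm that is exact on $\mathcal H$ makes at least $\log|\mathcal H|$ queries outside $S$ in expectation.*

*Proof.* Once the coins are fixed, the sequences of answers outside $S$ form a binary prefix code for $\mathcal H$. Its average length is at least $\log|\mathcal H|$. □

Fix $G$, $S$ and the labels on $S$, and consider all labelings that extend these labels, have hint-set $S$, and have at most $k$ cut-edges. Let $\mathrm{OPT}_k$ be the least worst-case expected number of queries outside $S$ made by an algorithm that is exact on this family. Lemma 1 gives $\mathrm{OPT}_k\ge\log N$.

### 2.2 Two Hints and a Spanning Tree

We begin by querying $S$. If no connected component of $G$ has hints of both signs, there is no cut-edge and we are done. Otherwise we merge the positive hints into a vertex $s$ and the negative hints into a vertex $t$, dropping loops and keeping parallel edges. The resulting graph is connected.

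Merging preserves the cut-edges and the boundary vertices outside $S$. The hint condition now says that there are exactly two components, one containing $s$ and one containing $t$. Until the end of Section 3, $G$ denotes the merged graph, while $n,k,k'$ keep their original values. In particular, $l$ has at most $k'$ boundary vertices.

Given a spanning tree $T$, the *load* of a tree edge $f$ is the number of edges of $G$ joining the two components of $T-f$. Non-tree edges have load zero. In a graph with capacities, edges are counted by capacity.

**Lemma 2 ([9, Sections 4.5 and 5], using [8, 14]).** *For a connected graph with at most $n$ vertices and positive integer capacities $c(e)\le n^2$, one can compute in polynomial time a distribution on spanning trees under which every edge $e$ has expected load $O(\log^2n)\cdot c(e)$.*

The cited factor is $\tilde O(\log n)$, but this weaker form is enough. We treat parallel edges as a capacity and draw $T$ from this distribution.

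Let $F$ be the set of cut-edges of $l$ in $T$, and let $\Lambda$ be their total load. As $F$ is a forest on the boundary vertices, $|F|<k'$. The tree path between the ends of any cut-edge meets $F$. Hence
$$\Lambda\ge k\qquad\text{and}\qquad\mathbf E[\Lambda]=O(k\log^2n).\tag{3}$$
The choice of $T$ is our only use of randomness.

## 3 A Nearly Optimal Algorithm

### 3.1 Algorithm for Weighted Paths

The search of Gilbert and Moore [6] still works when the path has several cut-edges.

**Lemma 3.** *Let the ends of a path have known, different labels, and give its edges positive weights $p(e)$ of sum at most one. One can find some cut-edge $f$ of the path, and the labels of its ends, with at most $\log(1/p(f))+2$ queries.*

*Proof.* Represent the $i$-th edge by the point $p(e_1)+\dots+p(e_{i-1})+p(e_i)/2$. Maintain an interval, initially $[0,1)$, whose points represent a subpath with known, different end labels.

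While the interval has at least two points, halve it. If one half has no point, keep the other. Otherwise query the vertex between the two groups of edges, and keep the group whose end labels differ. Let $f$ be the last remaining edge. All other points are at distance more than $p(f)/2$ from its point, so there are at most $\lceil\log(2/p(f))\rceil$ halvings. □

### 3.2 Algorithm for General Graphs

We maintain a set $A$ of vertices with known labels, called *anchors*. Let $T_A$ be the smallest subtree of $T$ containing $A$. We ensure that every vertex of degree at least three in $T_A$ is an anchor. To *insert* a vertex $z$, we query both $z$ and the vertex of $T_A$ nearest to $z$, and make them anchors. This preserves the condition, as does making any vertex of $T_A$ an anchor.

A *link* is a path in $T$ between two anchors with no anchor in its interior. Its inner vertices have degree two in $T_A$, which gives the following property.

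$(*)$ *A subtree of $T$ that meets a link and contains an anchor must contain an end of that link.*

We also maintain the set $F'\subseteq F$ of edges found so far. The *guess* is the unique labeling that gives $s$ the label $+$ and whose cut-edges in $T$ are exactly $F'$.

> **Algorithm FindCut**$(G,T,s,t)$
>
> 1. Set $A=\{s,t\}$ and $F'=\emptyset$.
> 2. If some link $P$ has different end labels and is not an edge of $F'$, search it by Lemma 3, using the weights of Section 3.4. Add the edge found to $F'$, add its ends to $A$, and repeat Step 2.
> 3. If some cut-edge of the guess in $G$ has an end outside $A$, insert both its ends and go to Step 2.
> 4. Return the guess.

**Lemma 4.** *For any weights allowed by Lemma 3, FindCut returns $l$ and finds each $f\in F$ in exactly one search. If $p_f$ is the weight of $f$ in that search, the number of queries is at most $\sum_{f\in F}\log(1/p_f)+10k'$.*

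*Proof.* Every edge of $F'$ is a link by itself, so every search finds a new edge of $F$. When Step 3 is reached, the ends of each link differ under the guess exactly when they differ under $l$. The guess therefore agrees with $l$ on $A$.

At Step 4, every cut-edge of the guess is thus a cut-edge of $l$. So the guess is constant on both components of $l$. It is correct at $s$ and $t$, hence everywhere, and $F'=F$.

An execution of Step 3 costs at most four queries. If the chosen edge is a cut-edge of $l$, a new boundary vertex becomes an anchor. If it is not, the guess is now wrong at an anchor, and a search follows. Each case occurs at most $k'$ times. Adding the costs from Lemma 3 proves the bound. □

It remains to choose weights for which $\sum_f\log(1/p_f)$ is not much more than $\log N$.

### 3.3 Regions and Their Types

A *threshold* is a power of two between $\log n$ and $n^4$. There are at most $4\log n$ thresholds. Fix one, $M$, and put $m=\lceil\log n/\log M\rceil$. Then
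$$m\le M,\qquad M^m\le n^5,\qquad(\log n)/m\le\log M.\tag{4}$$
A tree edge is *wide* if its load exceeds $M$, and *narrow* otherwise. Deleting the narrow edges divides $T$ into vertex sets called *bags*, which themselves form a tree.

We define a hierarchy of *regions* with root $V$. Each region $X$ is a union of bags that induces a subtree of $T$. One of its bags is its *center* $C(X)$, and its *children* are the components of $T[X]-C(X)$.

To choose the center, take a centroid bag $Z$, whose removal leaves pieces with at most half the bags of $X$. If at most one tree edge leaves $X$, let $C(X)=Z$. If two leave, consider the path of bags joining their ends in $X$, and let $C(X)$ be the bag on it nearest to $Z$.

The *ports* of $X$ are those of its vertices that have a neighbor outside $X$ in $G$, together with $s$ and $t$ if they lie in $X$.

**Lemma 5.** *At most two edges of $T$ and at most $2M$ edges of $G$ leave any region, so it has at most $2M+2$ ports. There are at most $n$ regions, on at most $D=2\lceil\log n\rceil+2$ levels.*

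*Proof.* A child has one tree edge to the center and, by the choice of center, inherits at most one leaving tree edge. These edges are narrow, and every edge of $G$ leaving the region contributes to the load of one of them.

A child of $X$ that does not contain $Z$ has at most half the bags of $X$. A child that contains $Z$ has only one leaving tree edge, so it is split at its own centroid. Thus the number of bags halves every two levels. Finally, each bag is the center of exactly one region. □

For a labeling $g$ of a region $X$, cut-edges, components and boundary vertices are taken within $G[X]$. The *size* of $g$ is its number of boundary vertices. We call $g$ *admissible* if it is constant on each bag, its size is at most $m$, and each of its components contains a port. Its *type* consists of:

1. the labels of the ports;
2. the partition of the ports by components;
3. the set of ports that are boundary vertices;
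4. the size and the number of cut-edges.

The restriction of an admissible labeling to a child is admissible. Indeed, a component of the restriction without a port of the child would be a component of $g$ without a port of $X$.

**Lemma 6.** *For an absolute constant $c$, the admissible labelings of size $j$ of a region have at most $2M^{cj}$ types.*

*Proof.* For $j=0$ there are just the two constant labelings. Let $j>0$, and let $b\le2M+2$ be the number of ports. The cut-edges in $T[X]$ form a forest on at most $j$ vertices. So there are fewer than $j$ of them, and they divide $T[X]$ into at most $j$ monochromatic pieces.

Root $T[X]$. The sets of ports lying below single edges form a laminar family, which has at most $2b$ members. The pieces can therefore partition the ports in at most $(2b)^j$ ways. There are at most $2^jj^j$ ways to label the classes and group them into components, and at most $(b+1)^j$ choices for item 3.

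Every cut-edge of $G[X]$ contributes to the load of a cut-edge of $T[X]$, and the latter are narrow. So there are at most $jM$ cut-edges. Since $j\le m\le M$, the product of these bounds is $M^{O(j)}$. □

The next lemma relates local counts to the lower bound. It changes neither the hints nor the cut-size.

**Lemma 7.** *Let $X_1,\dots,X_r$ be disjoint regions on which $l$ is admissible. If $a_i$ admissible labelings of $X_i$ have the type of $l|_{X_i}$, then $\prod_ia_i\le N$.*

*Proof.* Let $h$ be a rival that is admissible on $X$, and replace $h|_X$ by an admissible labeling of the same type. We claim that the result is a rival.

The labels of $s$ and $t$ are unchanged. An edge that is not inside $X$ can touch $X$ only at a port, so its status is unchanged. By item 4, there are still $k$ cut-edges.

Call a vertex *exposed* if it is a port or lies outside $X$. By item 3, the same exposed vertices are boundary vertices as before, and these include any boundary vertices among $s,t$. By items 3 and 4, the number of other boundary vertices is also unchanged.

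Consider a monochromatic path of $h$ between exposed vertices. Its maximal subpaths in $X$ join ports, so by item 2 it can be rerouted in the new labeling. Every exposed vertex thus remains in the component of $s$ or $t$. Every other vertex is in the component of a port, by admissibility. This proves the claim.

Apply the claim to $X_1,\dots,X_r$ in turn. Different choices give different rivals. □

For a set $R$ of tree edges, let $a(X,\tau,R)$ be the number of admissible labelings of $X$ that have type $\tau$ and cut every edge of $R$ lying inside $X$.

**Lemma 8.** *Given $R$, all nonzero values $a(X,\tau,R)$ can be computed in polynomial time.*

*Proof.* We work upward through the hierarchy. Fix $X$ and a label $\beta$ for its center. Given an admissible labeling $g$ with this center label, call a child *active* if $g$ is not identically $\beta$ on it. Each active child contains a boundary vertex of $g$, so at most $m$ children are active.

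Form an auxiliary graph on the children and one extra node $o$. Join two children if $G$ has an edge between them, and join $o$ to every child containing a port of $X$. By Lemma 5, all degrees are at most $2M+2$.

A component of $g$ with label opposite to $\beta$ lies within the active children and contains a port of $X$. Hence $o$ and the active children induce a connected subgraph. They are therefore the nodes of a walk of length at most $2m$ from $o$. So we can list $M^{O(m)}$ distinct candidates for the set of active children.

For each candidate, list all ways to give its members types of total size at most $m$, excluding the type of the constant labeling $\beta$. Give that type to all other children; no other labeling has it. There are at most $4^m$ vectors of sizes, so Lemma 6 bounds the number of assignments by $M^{O(m)}$.

Every edge of $G[X]$ that is not inside a child has each end in $C(X)$ or at a port of a child. Every port of $X$ is likewise in $C(X)$ or a port of a child. Consequently, $\beta$ and the assigned types determine, in polynomial time:

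- whether the combined labeling is admissible;
- its type $\tau$;
- whether it cuts all edges of $R$ that lie inside $X$ but inside no child.

If both tests succeed, add $\prod_Ya(Y,\tau_Y,R)$ to $a(X,\tau,R)$, where $Y$ ranges over the children and $\tau_Y$ is the assigned type. Each labeling is counted exactly once. The time is $M^{O(m)}n^{O(1)}$, which is polynomial by (4). □

### 3.4 The Choice of Weights

Let $\theta_X(j)$ be the number of types of admissible labelings of $X$ with size $j$. Give an admissible labeling $g$ of size $j$ and type $\tau$ the mass
$$\mu_X(g)=\frac1{(m+1)\,\theta_X(j)\,a(X,\tau,\emptyset)}.$$
The total mass is at most one. Let $W_X(R)$ be the mass of the labelings that cut all edges of $R$ inside $X$. Lemma 8 computes it in polynomial time.

Suppose FindCut is about to search a link $P$. For a region $X$ meeting $P$ and an edge $e$ of $P$, we define three quantities.

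First, let
$$q_X(e)=\frac{W_X(F'\cup\{e\})}{m\,W_X(F')}$$
if $e$ is inside $X$ and the denominator is positive, and $q_X(e)=0$ otherwise. An admissible labeling cuts at most $m$ tree edges, so $\sum_eq_X(e)\le1$.

Second, let $u_X(e)=1/2$ if $e$ has exactly one end in $C(X)$, and $u_X(e)=0$ otherwise. A bag is connected in $T$, so $\sum_eu_X(e)\le1$.

Third, let $d(X)$ count the regions among $X$ and its ancestors that contain neither end of $P$, and put
$$\omega(X)=\frac{2^{-d(X)}}{2D^2}.$$
Each $X$ lies $d(X)<D$ levels below a region containing an end of $P$, and there are at most $2D$ such regions. Moreover, $P$ meets at most two children of any region, and so at most $2^d$ of its descendants $d$ levels down. Hence $\sum_X\omega(X)\le1$.

Now set
$$p_M(e)=\frac13\Big(\frac1{|E(P)|}+\sum_{X\text{ meeting }P}\omega(X)\big(q_X(e)+u_X(e)\big)\Big).$$
The weight $p(e)$ used by FindCut is the average of $p_M(e)$ over all thresholds $M$. These weights sum to at most one, and each is at least $1/(3n)$. They are rationals computable in polynomial time, so FindCut runs in polynomial time.

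**Lemma 9.** *For every spanning tree $T$, these weights satisfy*
$$\sum_{f\in F}\log\frac1{p_f}\le\log N+O\Big(k'\log\frac{4\Lambda\log n}{k'}\Big).$$

*Proof.* Let $M$ be the least power of two that is at least $2\Lambda(\log n)/k'$. Since $k'/2\le\Lambda\le k'n^2$, it is a threshold. It suffices to prove the bound $\log N+O(k'\log M)$. Replacing $p$ by $p_M$ loses at most $|F|\log(4\log n)=O(k'\log M)$, so we analyze $p_M$. All quantities attached to an edge $f$ are evaluated in the search that finds $f$.

*Wide edges.* The number $w$ of wide edges in $F$ is at most $\Lambda/M\le k'/\log n$. They contribute at most $w\log(3n)=O(k')$.

*Small and large regions.* Call a region *small* if $l$ is admissible on it, and *large* otherwise. Every component of $l|_X$ contains a port, because it is joined to $s$ or $t$ by a monochromatic path in $G$. So a large region contains a wide edge of $F$ or more than $m$ boundary vertices. Regions on one level are disjoint. By (4), the number $L$ of large regions therefore satisfies
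$$L\le D(w+k'/m)=O(k'\log M).\tag{5}$$

Let $X_1,\dots,X_r$ be the maximal small regions that contain an edge of $F$. They are disjoint. We assign a region $X(f)$ to each narrow $f\in F$.

- If $f$ lies inside $X_i$, put $X(f)=X_i$. Then $p_M(f)\ge\omega(X(f))\,q_{X_i}(f)/3$.
- Otherwise, let $X(f)$ be the smallest region containing both ends of $f$. The ends lie in different bags and in no common child, so exactly one is in the center. Then $p_M(f)\ge\omega(X(f))/6$.

In both cases, every proper ancestor of $X(f)$ is large.

*The factors $\omega$.* The regions counted by $d(X(f))$ meet the link being searched and contain neither of its ends. By $(*)$, they contain no anchor before this search. Afterwards they contain the ends of $f$, which remain anchors. So each region is counted for at most one $f$. Among the regions counted for $f$, only $X(f)$ can be small. Thus $\sum_fd(X(f))\le|F|+L$. Using (5) and $D=O(M)$, we get
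$$\sum_{f\text{ narrow}}\log\frac1{\omega(X(f))}\le|F|\log(2D^2)+|F|+L=O(k'\log M).$$

*The factors $q$.* Let $F_i$ be the set of edges of $F$ inside $X_i$. They are all narrow. Let $j_i$ be the size of $l|_{X_i}$, so that $1\le|F_i|<j_i$. The value $W_{X_i}(F')$ changes only when an edge of $F_i$ is found, and it is always at least $\mu_{X_i}(l|_{X_i})>0$. In whatever order the edges are found, the product telescopes:
$$\prod_{f\in F_i}q_{X_i}(f)=\frac{W_{X_i}(F_i)}{m^{|F_i|}\,W_{X_i}(\emptyset)}\ge\frac1{m^{j_i}(m+1)\,\theta_{X_i}(j_i)\,a_i},$$
with $a_i$ as in Lemma 7. By Lemma 6, these factors contribute at most $\log a_i+O(j_i\log M)$. Finally, $\sum_ij_i\le k'$ by disjointness, and $\sum_i\log a_i\le\log N$ by Lemma 7. Adding the contributions proves the lemma. □

We can now prove the main result.

**Theorem 1.** *There is an exact randomized polynomial-time algorithm which, given only a graph $G$ and a hint-set $S$, finds the hidden labeling with an expected number of queries at most*
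$$|S|+\log N+O\big(k'\log\log n+k'\log(2k/k')\big).$$
*The last term is $O(k+k'\log\log n)$, and is read as zero when $k=0$.*

*Proof.* Query and merge the hints, draw $T$, and run FindCut. Apply Lemmas 4 and 9. By (3) and Jensen's inequality,
$$\mathbf E\Big[\log\frac{4\Lambda\log n}{k'}\Big]\le\log\frac{2k}{k'}+O(\log\log n).$$
The final assertion follows from $k'\log(2k/k')\le2k$. □

Together with Lemma 1, this gives a guarantee for every instance.

**Corollary 1.** *For every graph, every labeled hint-set $S$ and every $k$, the same algorithm makes at most $\mathrm{OPT}_k+O(k\log\log n)$ expected queries outside $S$ on each labeling with at most $k$ cut-edges.*

In particular, it is optimal within a factor $1+o(1)$ whenever $\mathrm{OPT}_k/(k\log\log n)\to\infty$.

## 4 The Strength of the Bound

The term $\log N$ is necessary by Lemma 1. An additional term linear in the cut-size is necessary too.

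**Proposition 1.** *For every $d\ge2$ there is an instance with $k=d+1$, $k'=d+3$ and $N=d$ in which every exact algorithm needs at least $(d-1)/2$ expected queries outside $S$ on some rival.*

*Proof.* Join each of $d$ independent vertices to two positive hints and one negative hint. Let exactly one of the $d$ vertices be negative. The rivals are the $d$ choices of this vertex. With its coins fixed, an algorithm tests vertices in a fixed order until it finds the negative one or has tested $d-1$ of them. Averaging gives the bound. □

The algorithm of [1] identifies all rivals within the bound (1), since each of its searches exposes a new boundary vertex outside $S$. So $|S|+\log N$ never exceeds (1). The next example shows how large the difference can be. It also shows why we compare with the optimum at the same cut-size.

**Proposition 2.** *There are instances with $n=\Theta(k^3)$ on which Theorem 1 gives $O(k\log\log n)$ queries, while (1) and the bound of [2, Theorem 1] are $\Omega(k\log n)$. On these instances $\mathrm{OPT}_k=O(\log n)$ and $\mathrm{OPT}_{2k}=\Omega(k\log n)$.*

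*Proof.* Take a $d\times d$ grid and replace each vertical edge by a path of $d$ edges. Join a positive hint $s$ to the left end of every row, and a negative hint $t$ to the right end of every row. Put $k=d$.

The rows give $d$ edge-disjoint paths from $s$ to $t$. A labeling with at most $d$ cut-edges must cut each of them once and cut nothing else. Its columns are then monochromatic, so there are $d+1$ such labelings, each with $d<k'\le2d$. Theorem 1 gives $O(d\log\log n)$ queries, and binary search shows $\mathrm{OPT}_d=O(\log d)$.

Midpoints of the vertical paths are at mutual distance at least $d-1$. Hence $\gamma(r)\ge d(d-1)$ for $r<(d-1)/2$, and (1) is $\Omega(d\log d)$.

In [2], the distance between two cut-edges is one plus the distances between their like-labeled ends within the two sides. Here it is always at least $d$, since the two connecting paths either use a vertical path or pass through both $s$ and $t$. So the clustering parameter is $\rho\ge d$, and the term $k'\log\rho$ in that bound is $\Omega(d\log d)$.

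Finally, fix one column and label its grid vertices alternately. Make everything to its left positive and everything to its right negative. Cut each of its $d-1$ vertical paths at any one edge. This gives $d^{d-1}$ labelings with hint-set $\{s,t\}$ and $2d-1$ cut-edges, and Lemma 1 applies. □

Our algorithm does not estimate the optimum that it approaches. Unless P = NP, no deterministic polynomial-time algorithm can do so with comparable accuracy.

**Proposition 3.** *For some $\varepsilon>0$, it is NP-hard to estimate $\mathrm{OPT}_k$ within an additive error $\varepsilon k\log n$.*

*Proof.* It is NP-hard to approximate the maximum cut of a cubic graph within some constant factor greater than one [15]. Take a cubic graph with $d$ vertices and maximum cut $c^*\ge3d/4$. Replace each edge by a path of $d$ edges, and join every original vertex to a positive hint $s$ and a negative hint $t$.

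A labeling has hint-set $\{s,t\}$ exactly when each of these paths has at most one cut-edge. All such labelings have at most $k=5d/2$ cut-edges, and their number lies between $d^{c^*}$ and $2^dd^{c^*}$. Lemma 1 and Theorem 1 give
$$\mathrm{OPT}_k=c^*\log d+O(d\log\log d).$$
Since $n=\Theta(d^2)$, the estimate would determine $c^*$ with relative error $O(\varepsilon)+o(1)$. □

## 5 Conclusion

We have shown that the information-theoretic bound for finding an unknown cut can be attained in polynomial time on every graph and hint-set, with coefficient one and an additive loss of $O(k\log\log n)$. Up to this loss, the optimality proved for trees in [1] extends to all graphs.

Unlike the algorithm of [1], ours is randomized, and we have not tried to make its polynomial running time small. The earlier bounds can still be better when our additive term dominates, and $S^2$ can be better on an individual well-clustered cut. Alternating queries with either algorithm achieves the better bound within a factor of two. Proposition 1 leaves a factor $\log\log n$ between the necessary and the achieved additive terms.

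**Open Problem:** *Can a polynomial-time algorithm, preferably a deterministic one, find the cut with $|S|+\log N+O(k')$ queries on every graph?*
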